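# Randomized Cutting Planes for Saddle Point Optimization: High Accuracy with $\tilde O(n+pn^{3/4})$ Dual Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear saddle point problems whose primal set is a compact convex subset of $\mathbb R^n$ and whose dual set is a product of $p$ compact convex sets. Cost is measured by the number of single-block dual subproblems solved, and all other computation is free. Classical cutting-plane methods reach relative accuracy $\epsilon$ with about $pn\log(1/\epsilon)$ subproblems. We give a randomized method that reaches relative duality gap $\epsilon$, with probability $1-\delta$, using $(n+pn^{3/4})\log(1/\epsilon)$ subproblems, up to factors polylogarithmic in $n$, $\log(1/\epsilon)$ and $1/\delta$. No strong convexity, smoothness or error bound is assumed. For $p\le n^{1/4}$ the bound is optimal up to these factors, so $p$ blocks cost essentially no more than one. Deterministic methods with the same oracle need $\Omega(n\sqrt p)$ subproblems, already at an accuracy inverse polynomial in $n$.

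**Keywords.** Saddle point optimization, randomized block methods, cutting-plane methods, finite sums, Steiner point, oracle complexity

## 1 Introduction

In many decomposition methods the expensive step is a call to one block, which may mean solving a scenario problem or contacting a remote machine. Randomized methods call one block per iteration. This paper asks whether they also reduce the total number of calls when a highly accurate solution is required.

We study the problem
$$
\min_{x\in X}\Big\{F(x):=h(x)+\sum_{i=1}^p f_i(x)\Big\},\qquad f_i(x):=\max_{y_i\in Y_i}\ \langle A_ix,y_i\rangle-J_i(y_i), \tag{1.1}
$$
where $X\subset\mathbb R^n$ and the $Y_i$ are compact convex sets, and $h$ and the $J_i$ are closed convex functions. A *dual subproblem* is the maximization defining one $f_i$ at one point.

A first example is the dual of the separable program
$$
\min\Big\{\sum_{i=1}^pJ_i(y_i):\ \sum_{i=1}^pA_i^Ty_i=b,\ \ y_i\in Y_i\Big\}. \tag{1.2}
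$$
The direct multi-block extension of ADMM can diverge on such problems [8]. Dang and Lan [9] gave a randomized primal-dual method that solves one proximal subproblem per iteration and converges at the rate $O(1/N)$; see also [12]. They observed that their bound on the number of subproblems exceeds the deterministic one by a factor $\sqrt p$, and asked whether non-uniform sampling could improve their rates. For subproblems without a proximal term, Dubois-Taine et al. [11] obtained $O(\epsilon^{-2}+p\epsilon^{-2/3})$ calls.

A second example is the minimization of a sum of $p$ Lipschitz convex functions. Here a dual subproblem is a subgradient evaluation for one summand. With proximal oracles and normalized data, Woodworth and Srebro [19] showed that the randomized complexity for $\epsilon\lesssim p^{-1/2}$ is $\tilde\Theta(p+\sqrt p/\epsilon)$ in high dimension, against $\Theta(p/\epsilon)$ for deterministic methods. Randomized block methods converge linearly under smoothness and strong convexity [7, 13, 20] or under metric subregularity [1]. These rates depend on condition numbers that can be arbitrarily large.

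Cutting-plane methods [14, 18] converge linearly with no condition number, and they also yield dual solutions [15]. But each of their roughly $n\log(1/\epsilon)$ iterations solves all $p$ subproblems. Incremental variants have been studied, for example in [17]. The closest earlier result is that of Dong et al. [10], who need $\tilde O(\sum_i n_i)$ calls when $f_i$ depends on only $n_i$ coordinates. For general blocks this is again $\tilde O(pn)$. To our knowledge, that is the best published high-accuracy bound for (1.1).

We prove the following results. The notation $\tilde O$ hides logarithmic factors, including one factor $\log(1/\epsilon)$.

- A randomized method solves (1.1) to duality gap $\epsilon$, with high probability, using $\tilde O(n+pn^{3/4})$ dual subproblems (Theorem 5). Up to logarithms, this saves a factor $\min\{p,n^{1/4}\}$ over cutting-plane methods. For $p\le n^{1/4}$ it matches the lower bound for a single function.
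- The same number of separation queries finds a point in an intersection of $p$ convex sets, provided that the intersection contains a ball of radius $\epsilon$ inside the unit ball (Theorem 4).
- Every deterministic method that learns about the blocks only through dual subproblems needs $\Omega(n\sqrt p)$ of them, at an accuracy inverse polynomial in $n$ (Theorem 7).

These results concern oracle complexity. We treat certain Gaussian integrals over known convex sets as exactly computable, and we make no claim about arithmetic cost.

The difficulty is that a cut from one block moves the iterate, which invalidates the checks made on all other blocks. We use three ingredients to overcome this.

1. We construct a cutting-plane scheme, centered at the Steiner point, whose norm only increases and whose center travels a total distance $\tilde O(n)$ in that norm.
2. A few queries with Gaussian noise certify that a point is robustly feasible for a block. Such a certificate survives small moves and arbitrary increases of the norm.
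3. Blocks are sampled according to how many updates they have recently caused. As a result, an average of centers is nearly certified for all blocks at once.

Several ideas are borrowed. The control of the Steiner point's movement by the decrease of mean width comes from nested convex body chasing [4]. Rank-one space dilation is due to Shor [16]. Stability of Gaussian smoothing under small shifts is used in parallel optimization [5], and reuse of one pass over the blocks within a small ball appears in [6]. Our lower bound adapts the chain construction of [19].

Section 2 fixes the model. Section 3 presents and analyzes the method for feasibility problems, and Section 4 applies it to (1.1). Section 5 treats (1.2) and deterministic methods. Section 6 concludes.

## 2 The oracle model and the termination criterion

The set $X$ and the function $h:X\to\mathbb R$ are known to the method. After passing to its affine hull, we may assume that $X$ has nonempty interior. The sets $Y_i$ are nonempty, and $J_i$ is finite on $Y_i$. We are given a number $V>0$ such that
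$$
|h(x)|+\sum_{i=1}^p|f_i(x)|\le V\qquad\forall x\in X. \tag{2.1}
$$
Given $i$ and any $x\in\mathbb R^n$, the dual subproblem returns a maximizer $y_i$ in (1.1), together with $A_i^Ty_i$ and $J_i(y_i)$. This is the subproblem of [9] without its proximal term.

We measure a pair $(\hat x,\hat y)\in X\times\prod_iY_i$ by the usual duality gap
$$
\operatorname{gap}(\hat x,\hat y):=F(\hat x)-\min_{x\in X}\Big\{h(x)+\sum_i\big[\langle A_ix,\hat y_i\rangle-J_i(\hat y_i)\big]\Big\}.
$$

We will reduce (1.1) to a feasibility problem for nonempty closed convex sets $C_1,\dots,C_p\subset\mathbb R^n$. Let $s_C(g)=\sup_{x\in C}\langle g,x\rangle$. A *query* to $C_i$ at $v$ either confirms that $v\in C_i$ or, if $v\notin C_i$, returns $g\ne0$ with $s_{C_i}(g)\le\langle g,v\rangle$.

For $Q\succ0$, write $\|x\|_Q=(x^TQx)^{1/2}$ and let $d_Q(x,C)$ be the distance from $x$ to $C$ in this norm. The standard normal density and distribution function are $\phi$ and $\Phi$. We use two standard facts [2] about a $1$-Lipschitz function $v$ of a standard Gaussian vector:
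$$
\operatorname{Var}v\le\mathbb E\|\nabla v\|^2,\qquad \Pr(v>\mathbb Ev+\tau)\le e^{-\tau^2/2}. \tag{2.2}
$$

## 3 The algorithm and its analysis

We state the randomized cutting-plane (RCP) method in Subsection 3.1. Subsections 3.2 and 3.3 study its centers and its certificates. Subsection 3.4 proves convergence.

### 3.1 The RCP method

For a compact convex set $P$ and $\gamma\sim N(0,Q)$, the Gaussian width and the Steiner point are
$$
w(P,Q):=\mathbb E\,s_P(\gamma),\qquad z(P,Q):=\mathbb E\,\nabla s_P(\gamma)=Q^{-1}\mathbb E[\gamma\, s_P(\gamma)].
$$
The last identity is Gaussian integration by parts. Since $\nabla s_P(\gamma)\in P$ almost surely, $z(P,Q)\in P$.

Fix $\delta\in(0,1)$ and a parameter
$$
\tau\ge\tau_0\sqrt{\log(2np/\delta)}, \tag{3.1}
$$
where $\tau_0$ is a sufficiently large absolute constant. In particular,
$$
\tau\ge10,\qquad 43\,n^{3/2}\tau^3\le e^{\tau^2/8}. \tag{3.2}
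$$
Set
$$
\alpha=\frac1{\sqrt n},\quad \sigma=\frac{\alpha}{4\tau},\quad K=\lceil n^{1/4}\rceil,\quad m=\lceil1000\tau^2\rceil,\quad T=\lceil32000\,\tau^3(p+K)\rceil .
$$
The method maintains a set $P$, a matrix $Q$ and the center $z=z(P,Q)$. They change only through the following procedure.

**Update$(g)$.** Scale $g$ so that $g^TQ^{-1}g=1$, and let $P_b=\{x\in P:\langle g,x-z\rangle\le b\}$.

- If $w(P_1,Q)\le w(P,Q)-1/\tau$, make a *cut*: replace $P$ by $P_b$, where $b\ge1$ is chosen so that the width falls by exactly $1/\tau$. Such a $b$ exists by continuity.
- Otherwise make a *dilation*: replace $Q$ by $Q+\tau^{-2}gg^T$.

Then recompute $z$. If $\lambda_{\max}(Q)\ge e^{3\tau^2}$, stop the whole method and report "thin".

**Visit$(i,x,\beta)$.** Repeatedly draw a fresh $\xi\sim N(0,\sigma^2Q^{-1})$ and query $C_i$ at $(1-\beta)x+\beta z+\xi$, using the current $z$ and $Q$. Whenever a vector $g$ is returned, call Update$(g)$. The visit ends after $m$ consecutive queries lie in $C_i$.

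> **Algorithm 1 (RCP).**
>
> *Initialization.* Let $P$ be the unit ball, $Q=I$ and $z=0$. For $i=1,\dots,p$, call Visit$(i,0,1)$ and then set $x_i=z$.
>
> *Stages.* Run the following stage until it has been completed $\lceil3\sqrt n\,\tau^2\rceil$ times. A stage is abandoned immediately after its $(K^2+1)$-st update. An abandoned stage keeps its changes to $P$, $Q$ and $z$.
>
> 1. Set the weights $u_1=\dots=u_p=K$.
> 2. Perform $2K$ rounds, each consisting of (a) followed by (b).
>    - (a) Call Visit$(i,x_i,\alpha)$ for $i=1,\dots,p$.
>    - (b) Repeat $T$ times: record $z$; draw $i$ with probability $u_i/\sum_ju_j$; call Visit$(i,x_i,\alpha)$; increase $u_i$ by the minimum of $K$ and the number of updates made in this visit.
> 3. Call a round *short* if it contained at most $K$ updates. Let $\bar z$ be the average of the points recorded in short rounds. Complete the stage by setting $x_i\leftarrow x_i+0.98\,\alpha(\bar z-x_i)$ for every $i$.
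>
> *Output* the ellipsoid $E=\{x:\|x-x_1\|_Q\le\sigma/8\}$.

A stage that reaches Step 3 has made at most $K^2$ updates, so it has at least $K$ short rounds. Note also that $Q$ never decreases in the semidefinite order.

### 3.2 Movement of the center

The first result is deterministic and holds for any sequence of vectors $g$.

**Proposition 1.** *The method makes at most $21n\tau^4$ updates. Each update moves $z$ by at most $5$ in the norm $\|\cdot\|_Q$ in force before it. At all times, the diameter $D$ of $P$ in the norm $\|\cdot\|_Q$ satisfies*
$$
\sqrt n\,D\le e^{\tau^2/8}. \tag{3.3}
$$

*Proof.* We first analyze one update, assuming that (3.3) holds before it.

*Step 1: a dilation increases the width by at most $4/\tau$.* Write $\gamma=tg+\gamma_\perp$, where $t=g^TQ^{-1}\gamma$ is standard normal and independent of $\gamma_\perp$. Define the convex functions
$$
\rho(t)=\mathbb E_{\gamma_\perp}s_P(tg+\gamma_\perp)-t\langle g,z\rangle,\qquad
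\rho_1(t)=\mathbb E_{\gamma_\perp}s_{P_1}(tg+\gamma_\perp)-t\langle g,z\rangle .
$$
They satisfy $|\rho'|\le D$, $\mathbb E\rho'(t)=0$, $\rho_1\le\rho$ and $\rho_1'\le1$. Hence $\rho(t)-\rho_1(t)\ge\int_{t_0}^t(\rho'-1)$ for every $t_0\le t$. Since $\rho'$ is nondecreasing, the supremum of the right side over $t_0$ is $\int_{-\infty}^t(\rho'-1)_+$. A dilation occurs only if $\mathbb E(\rho-\rho_1)<1/\tau$, so
$$
\int(\rho'(u)-1)_+\,(1-\Phi(u))\,du<\frac1\tau .
$$
The ratio $(1-\Phi)/\phi$ is decreasing, and at $\tau$ it is at least $\tau/(1+\tau^2)\ge1/(1.01\tau)$. Therefore $\mathbb E(\rho'-1)_+\le1.01+De^{-\tau^2/2}$, and
$$
\mathbb E|\rho'|=2\,\mathbb E(\rho')_+\le4.1 . \tag{3.4}
$$
Let $c=(1+\tau^{-2})^{1/2}$. The dilation replaces $t$ by $ct$, so it increases the width by
$$
\mathbb E[\rho(ct)-\rho(t)]\le\int|\rho'(u)|\,|\Phi(u)-\Phi(u/c)|\,du\le\frac1{2\tau^2}\int|\rho'(u)|\,|u|\,\phi(u/c)\,du .
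$$
For $|u|\le\tau$ we have $\phi(u/c)\le\sqrt e\,\phi(u)$. By (3.4), this range contributes at most $3.5/\tau$. The remaining range contributes at most $De^{-\tau^2/4}\le0.5/\tau$.

*Step 2: the center moves by at most $5$.* In both kinds of update, the displacement is $Q^{-1}\mathbb E[\gamma\chi(\gamma)]$ for a function $\chi\ge0$ whose mean is the absolute change of width.

- For a cut, $\chi=s_P-s_{P_b}$, and $\chi(\gamma)\le D\|\gamma\|_{Q^{-1}}$.
- For a dilation, $\chi(\gamma)=\mathbb E_\nu\, s_P(\gamma+\nu g/\tau)-s_P(\gamma)$ with $\nu\sim N(0,1)$. This is nonnegative by Jensen's inequality and is at most $D$.

Thus $\mathbb E\chi\le4/\tau$ and $\mathbb E\chi^2\le nD^2\le e^{\tau^2/4}$. The $Q$-norm of the displacement equals $\mathbb E[t'\chi]$ for some standard normal linear functional $t'$ of $\gamma$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[t'\chi]\le\tau\,\mathbb E\chi+(\mathbb E\chi^2)^{1/2}\big(\mathbb E[t'^2\mathbf 1_{t'>\tau}]\big)^{1/2}
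\le4+e^{\tau^2/8}\big(\tau e^{-\tau^2/2}\big)^{1/2}\le5 .
$$

*Step 3: induction.* Each dilation multiplies $\det Q$ by $1+\tau^{-2}$, and $\det Q<e^{3n\tau^2}$ until the method stops. So there are at most $4n\tau^4$ dilations. The initial width is at most $\sqrt n$. By Step 1, if (3.3) held before every update so far, then the current width is at most $\sqrt n+16n\tau^3\le17n\tau^3$.

For $x,x'\in P$ we have $s_P(\gamma)\ge\langle\gamma,x'\rangle+\langle\gamma,x-x'\rangle_+$. Taking expectations gives $D\le\sqrt{2\pi}\,w(P,Q)\le43n\tau^3$. By (3.2), inequality (3.3) therefore holds initially and persists.

Finally, the width is nonnegative, so there are at most $\tau(\sqrt n+16n\tau^3)\le17n\tau^4$ cuts. ∎

### 3.3 Gaussian certificates

We measure how robustly a point lies in $C_i$ by
$$
\psi_{i,Q}(x):=\sigma^{-1}\,\mathbb E\,d_Q(x+\xi,C_i),\qquad \xi\sim N(0,\sigma^2Q^{-1}).
$$
This function is convex and is $\sigma^{-1}$-Lipschitz in $\|\cdot\|_Q$. Part (c) of the next lemma allows a block to be left unchecked while other blocks change $Q$.

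**Lemma 2.**

*(a) If $\psi_{i,Q}(x)<1/\sqrt{2\pi}$, then $x\in C_i$.*

*(b) If $\Pr(x+\xi\notin C_i)\le\eta\le1/2$, then $\psi_{i,Q}(x)\le2\eta$.*

*(c) Suppose that $\psi_{i,Q}(x)\le1/8$, that $Q'\succ0$, and that $v^TQv\le v^TQ'v$ for all $v$ in a subspace of codimension at most $r$. Then*
$$
\psi_{i,Q'}(x)\le12\,\psi_{i,Q}(x)+\sqrt r .
$$

*Proof.* By rescaling the matrices we may take $\sigma=1$. Write $C=C_i$ and $\psi=\psi_{i,Q}(x)$.

(a) If $x\notin C$, choose $g$ with $g^TQ^{-1}g=1$ and $s_C(g)\le\langle g,x\rangle$. Then $d_Q(x+\xi,C)\ge\langle g,\xi\rangle_+$, which has mean $1/\sqrt{2\pi}$.

(b) Let $v\ge0$ be a $1$-Lipschitz function of a standard Gaussian vector with $\Pr(v>0)\le\eta\le1/2$. Its gradient vanishes almost everywhere on $\{v=0\}$, so (2.2) gives $\operatorname{Var}v\le\eta$. By Cauchy–Schwarz, $(\mathbb Ev)^2\le\eta\,\mathbb Ev^2\le\eta\,(\eta+(\mathbb Ev)^2)$. Hence
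$$
\mathbb Ev\le2\eta . \tag{3.5}
$$
Apply this to $v=d_Q(x+\xi,C)$.

(c) Let $U$ be the subspace. Decompose a sample from $N(0,Q'^{-1})$, orthogonally with respect to $Q'$, as $\xi_U+\xi_\perp$ with $\xi_U\in U$. Then $\mathbb E\|\xi_\perp\|_{Q'}\le\sqrt r$. It remains to show that $v:=d_{Q'}(x+\xi_U,C)$ has mean at most $12\psi$.

The covariance $S$ of $\xi_U$ satisfies $g^TSg=\sup\{\langle g,u\rangle^2:u\in U,\ \|u\|_{Q'}\le1\}$. Hence $S\preceq Q'^{-1}$ and $S\preceq Q^{-1}$. We can therefore write $\xi\sim N(0,Q^{-1})$ as $\xi_U+\xi''$, where $\xi''$ is a centered Gaussian vector independent of $\xi_U$.

Condition on $\xi_U$ and suppose that $v>0$. By duality for distances, there is $g$ with $g^TQ^{-1}g=1$ such that
$$
\langle g,x+\xi_U\rangle-s_C(g)=v\|g\|_{Q'^{-1}}\ge v\beta,\qquad \beta:=(g^TSg)^{1/2}\le1 .
$$
Since $\langle g,\xi''\rangle\sim N(0,1-\beta^2)$,
$$
\mathbb E[d_Q(x+\xi,C)\mid\xi_U]\ge\mathbb E_{\xi''}\big(v\beta+\langle g,\xi''\rangle\big)_+
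\ge\max\Big\{v\beta,\sqrt{\tfrac{1-\beta^2}{2\pi}}\Big\}\ge\tfrac14\min\{v,1\}.
$$
The last step follows by considering $\beta\ge1/4$ and $\beta<1/4$ separately. Thus $\mathbb E\min\{v,1\}\le4\psi$, and $\Pr(v>1)\le4\psi\le1/2$. Applying (3.5) to $(v-1)_+$ gives $\mathbb E(v-1)_+\le8\psi$. Adding the two bounds gives $\mathbb Ev\le12\psi$. ∎

### 3.4 Convergence of the method

We first count queries. By Proposition 1, at most $21n\tau^4/K^2$ stages are abandoned, so there are $O(\sqrt n\,\tau^4)$ stages in all. Each has at most $2K(p+T)$ visits. A visit with $k$ updates makes at most $m(k+1)$ queries. On every run, the total number of queries is therefore at most
$$
N_{\max}=O\big((n+pn^{3/4})\,\tau^9\big). \tag{3.6}
$$

During a stage, let $Q^0$ be the value of $Q$ at the end of the last completed stage, or at the end of the initialization if there is none. Number the visits of Step 2(b) within the stage by $t=1,2,\dots$. Let $i_t$ be the block drawn, and let $z_t$, $Q_t$, $u_{t,j}$ be the values just before the draw.

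A pair $(z',Q')$ is a *witness of order $a$* for block $i$ at time $t$ if

- $\|z'-z_t\|_{Q^0}\le5a$;
- $Q'\succ0$, and $v^TQ'v\le v^TQ_tv$ on a subspace of codimension at most $a$;
- $\psi_{i,Q'}\big((1-\alpha)x_i+\alpha z'\big)\le1/1000$.

Let $a_{t,i}$ be the least $a\in\{0,\dots,K-1\}$ for which a witness exists, and let $a_{t,i}=K$ if there is none. This quantity is used only in the analysis, and it is determined before $i_t$ is drawn.

Put $W=pK+K^2$, so that $\sum_ju_{t,j}\le W$. Define
$$
Z_{t,i}=\mathbf 1_{\{i_t=i\}}\,\frac{a_{t,i}}{u_{t,i}}\cdot\frac{\sum_ju_{t,j}}W\in[0,1].
$$
Its conditional mean given the past is $a_{t,i}/W$. We call the following events *exceptional*.

1. A noise vector satisfies $\|\xi\|_Q>\sigma(\sqrt n+\tau)$, or, in a visit to block $i$ during a stage, $d_Q(x_i+\xi,C_i)>\sigma(\psi_{i,Q}(x_i)+\tau)$.
2. A visit ends with $m$ consecutive confirmations, although each of those queries had probability greater than $1/2000$ of lying outside $C_i$.
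3. For some stage and some block $i$, $\ \sum_ta_{t,i}/(2W)>\sum_tZ_{t,i}+\tau^2/2$.

Each individual instance has probability at most $e^{-\tau^2/2}$. For the first kind this is (2.2). For the second, a run of queries starting at the beginning of a visit or just after an update consists of $m$ confirmations with probability at most $(1-1/2000)^m$. For the third, $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ for any $Z\in[0,1]$. Hence $\exp\sum_t\big(a_{t,i}/(2W)-Z_{t,i}\big)$ is a supermartingale, and Markov's inequality applies.

There are $O(N_{\max})$ instances. By (3.1) and (3.6), with probability at least $1-\delta$ no exceptional event occurs.

**Lemma 3.** *If no exceptional event occurs, then $\psi_{i,Q}(x_i)\le1/16$ for all $i$ at the end of the initialization and at the end of every completed stage.*

*Proof.* By Lemma 2(b), the center of the queries at the end of any finished visit has $\psi\le1/1000$. By Lemma 2(c) with $r=0$, the values at the end of the initialization are therefore at most $0.012$.

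Now consider a completed stage. Fix $i$, and assume that $\psi_{i,Q^0}(x_i)\le1/16$. Let $Q^+$ be the matrix at the end of the stage.

*The orders are small on average.* Let $\ell_t$ be the increase of $u_{i_t}$ at time $t$. If $i_t=i$ and $\ell_t<K$, then the state $(z,Q)$ at the end of that visit is a witness of order $\ell_t$. Indeed, each update changes $Q$ by rank at most one and, by Proposition 1, moves $z$ by at most $5$ in $\|\cdot\|_{Q^0}$. Thus $a_{t,i}\le\ell_t$ whenever $i_t=i$. Since $v\le\log_2(1+v)$ on $[0,1]$,
$$
\sum_tZ_{t,i}\le\sum_{t:\,i_t=i}\frac{\ell_t}{u_{t,i}}\le\sum_{t:\,i_t=i}\log_2\frac{u_{t,i}+\ell_t}{u_{t,i}}\le\log_2(1+K)\le\frac{\tau^2}2 .
$$
The third exceptional event does not occur, so $\sum_ta_{t,i}\le2W\tau^2$. At least $KT$ times $t$ belong to short rounds. The average $\bar a$ of $a_{t,i}$ over these times therefore satisfies
$$
\bar a\le\frac{2W\tau^2}{KT}\le\frac1{16000\,\tau}. \tag{3.7}
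$$

*Averaging the witnesses.* Every $t$ in a short round has a witness $(z_t',Q_t')$ of order $a_{t,i}$. This holds by definition if $a_{t,i}<K$. If $a_{t,i}=K$, take the state at the end of the visit to block $i$ in Step 2(a) of that round. It is at most $K$ updates old.

Since $Q_t\preceq Q^+$ and $a_{t,i}$ is an integer, Lemma 2(c) gives
$$
\psi_{i,Q^+}\big((1-\alpha)x_i+\alpha z_t'\big)\le0.012+a_{t,i}.
$$
Let $\bar z'$ be the average of the $z_t'$, and put $v=(1-\alpha)x_i+\alpha\bar z'$. By convexity,
$$
\psi_{i,Q^+}(v)\le0.012+\bar a,\qquad \|\bar z-\bar z'\|_{Q^0}\le5\bar a .
$$

*Absorbing the discrepancy.* Put $e=49\alpha(\bar z-\bar z')$. The new point can be written as
$$
x_i^+=x_i+0.98\,\alpha(\bar z-x_i)=0.98\,v+0.02\,(x_i+e).
$$
By (3.7), $\|e\|_{Q^0}/\sigma\le980\,\tau\bar a\le1/16$. Hence $\psi_{i,Q^0}(x_i+e)\le1/8$, and Lemma 2(c) with $r=0$ gives $\psi_{i,Q^+}(x_i+e)\le3/2$. By convexity,
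$$
\psi_{i,Q^+}(x_i^+)\le0.012+\bar a+0.03\le1/16 .\qquad∎
$$

To state the main convergence result, let $\widehat C$ be the set of points $x$ in the unit ball that satisfy $\langle g,x\rangle\le s_{C_i}(g)$ whenever a query to $C_i$ returned $g$. It contains the intersection of the unit ball with $\bigcap_iC_i$. For an ellipsoid $E$, let $\kappa\circ E$ denote its enlargement by the factor $\kappa$ about its center.

**Theorem 4.** *Let $C_1,\dots,C_p\subset\mathbb R^n$ be nonempty closed convex sets. Let $\tau$ satisfy (3.1), and put $\kappa=e^{\tau^2}/2$. Algorithm 1 makes $O((n+pn^{3/4})\tau^9)$ queries. With probability at least $1-\delta$, both of the following hold.*

*(a) If it reports "thin", then $\widehat C$ contains no Euclidean ball of radius $e^{-\tau^2}$.*

*(b) If it outputs $E$, then $E\subset\bigcap_iC_i$ and $\widehat C\subset\kappa\circ E$.*

*In particular, suppose that $\bigcap_iC_i$ contains a ball of known radius $\epsilon$ inside the unit ball. Then a point of $\bigcap_iC_i$ is found with probability at least $1-\delta$ using $O\big((n+pn^{3/4})\log^{9/2}\frac{2np}{\epsilon\delta}\big)$ queries.*

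*Proof.* The query bound is (3.6). Assume that no exceptional event occurs.

We first show that $\widehat C\subset P$ at all times. It suffices to check that every returned vector, scaled so that $g^TQ^{-1}g=1$, satisfies $s_{C_i}(g)\le\langle g,z\rangle+1$. We have $\|\xi\|_Q\le\sigma(\sqrt n+\tau)\le1/2$, which settles the initialization.

During a stage, Lemmas 3 and 2(c) give $\psi_{i,Q}(x_i)\le3/4$. Hence $d_Q(x_i+\xi,C_i)\le\sigma(1+\tau)\le\alpha/2$. The query point is $(1-\alpha)(x_i+\xi)+\alpha(z+\xi)$, so
$$
s_{C_i}(g)\le(1-\alpha)\Big(s_{C_i}(g)+\frac\alpha2\Big)+\alpha\Big(\langle g,z\rangle+\frac12\Big).
$$
Rearranging gives $s_{C_i}(g)\le\langle g,z\rangle+1$, as required.

(a) A ball of radius $r$ in $P$ satisfies $2r\lambda_{\max}(Q)^{1/2}\le D\le e^{\tau^2/8}$. If $\lambda_{\max}(Q)\ge e^{3\tau^2}$, this forces $r<e^{-\tau^2}$.

(b) All the $x_i$ lie in the unit ball. Each completed stage multiplies $x_i-x_1$ by $1-0.98\alpha$. At the end, $\lambda_{\max}(Q)<e^{3\tau^2}$, so
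$$
\|x_i-x_1\|_Q\le2e^{1.5\tau^2}e^{-2.94\tau^2}\le\sigma/8 .
$$
Every $x\in E$ thus has $\psi_{i,Q}(x)\le1/16+1/4<1/\sqrt{2\pi}$, and it lies in $C_i$ by Lemma 2(a). In particular $x_1\in\widehat C\subset P$. Since $8D/\sigma\le32\tau e^{\tau^2/8}\le\kappa$, we obtain $P\subset\kappa\circ E$.

For the last assertion, take $\tau=\tau_0\log^{1/2}\frac{2np}{\epsilon\delta}$. ∎

## 4 The method for saddle point problems

We now apply Algorithm 1 to epigraphs and bisect on the objective value. Each successful run returns both an inner and an outer ellipsoid. The next run is therefore well scaled, and $\tau$ depends on the accuracy only through the number of runs.

**Theorem 5.** *Under the assumptions of Section 2, let $0<\epsilon<V$, $\delta\in(0,1)$ and $L=\log(4nV/\epsilon)$. There is a randomized method that solves at most*
$$
O\Big((n+pn^{3/4})\,L\,\log^{9/2}\frac{2nL}\delta\Big)
$$
*dual subproblems and, with probability at least $1-\delta$, returns $(\hat x,\hat y)\in X\times\prod_iY_i$ with $\operatorname{gap}(\hat x,\hat y)\le\epsilon$.*

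*Proof.* Divide the objective and $\epsilon$ by $V$, so that $V=1$. By John's theorem, we may choose affine coordinates in which $X$ contains the unit ball and lies in the concentric ball of radius $n$. This changes neither the solutions of the subproblems nor the gap.

*Grouping and models.* Let $q=\min\{p,n\}$. Split the blocks into groups $I_1,\dots,I_q$ of size at most $\lceil p/q\rceil$, and put $F_j=\sum_{i\in I_j}f_i$. Solving the subproblems of group $j$ at a point gives the affine minorant
$$
x\mapsto\sum_{i\in I_j}\big[\langle A_ix,y_i\rangle-J_i(y_i)\big] \tag{4.1}
$$
of $F_j$, which is exact at that point.

We begin by solving all subproblems at $0$. Each resulting minorant $l$ has $l(0)\ge-1$ and $l\le1$ on $X$. Since $-X/n\subset X$, we have $l(x)=l(0)-n\,(l(-x/n)-l(0))\ge-3n$ on $X$.

Let $\widehat F_j$ be the maximum of all the functions (4.1) obtained for group $j$ during the entire computation. Then $-3n\le\widehat F_j\le F_j\le1$ on $X$. Put $\widehat F^*=\min_X\big(h+\sum_j\widehat F_j\big)$.

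*The feasibility problems.* In the variables $(x,t)\in\mathbb R^{n+q}$, define
$$
C_j=\{t_j\ge F_j(x)\},\qquad C_0(\ell)=\Big\{x\in X,\ \ t_j\le3\ \ \forall j,\ \ h(x)+\sum_jt_j\le\ell\Big\}.
$$
These sets are nonempty, closed and convex. Let $S(\ell)$ be their intersection. Let $\widehat S(\ell)\supset S(\ell)$ be the same intersection with $\widehat F_j$ in place of $F_j$.

Queries to $C_0(\ell)$ are free. A query to $C_j$ costs at most $\lceil p/q\rceil$ subproblems. At a point outside $C_j$ we return $(\sum_{i\in I_j}A_i^Ty_i,\,-e_j)$, where $e_j$ is the $j$-th unit vector. The corresponding supporting half-space says that $t_j$ is at least (4.1). Hence every supporting half-space obtained at level $\ell$ contains $\widehat S(\ell)$.

*Bisection.* Let $M=\lceil\log_{3/2}(8n^2/\epsilon)\rceil=O(L)$. Take equality in (3.1) for dimension $n+q$, for $q+1$ sets, and for failure probability $\delta/M$. Then $\tau^2=O(\log(2nL/\delta))$. We make $M$ runs of Algorithm 1 and assume that the conclusions of Theorem 4 hold in all of them. This has probability at least $1-\delta$.

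We maintain numbers $\ell_-<\ell_+$ and an ellipsoid $E$ such that
$$
\ell_-\le\widehat F^*,\qquad E\subset S(\ell_+),\qquad \widehat S(\ell_+)\subset\kappa\circ E. \tag{4.2}
$$
Initially, let $\ell_-=-1-3nq$ and $\ell_+=1+3q$, and let $E$ be the unit ball centered at $x=0$, $t=(2,\dots,2)$. Every point of $\widehat S(\ell_+)$ is within distance $6n^{3/2}\le\kappa$ of this center, so (4.2) holds. Also $\ell_+-\ell_-\le8n^2$.

In one step, put $\Delta=\ell_+-\ell_-$ and $\ell=\ell_+-\Delta/3$. Run Algorithm 1 on $C_0(\ell),C_1,\dots,C_q$, in coordinates where $\kappa\circ E$ is the unit ball. For this run, $\widehat S(\ell)\subset\widehat C$.

- If the run outputs an ellipsoid, make it the new $E$ and set $\ell_+=\ell$. Theorem 4(b) preserves (4.2).
- If the run reports "thin", increase $\ell_-$ by $\Delta/3$. To justify this, suppose that $\widehat F^*\le\ell_-+\Delta/3$. Then there is a point $v\in\widehat S(\ell_-+\Delta/3)$, and convexity gives $(v+E)/2\subset\widehat S(\ell)$. In the coordinates of the run, this is a ball of radius $1/(2\kappa)=e^{-\tau^2}$, contrary to Theorem 4(a).

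After $M$ steps, $\ell_+-\ell_-\le\epsilon$.

*The output.* Let $\hat x$ be the $x$-part of the center of $E$. Then $\hat x\in X$ and $F(\hat x)\le\ell_+$.

By the minimax theorem, there are convex combinations of the stored functions (4.1), one for each group, whose sum with $h$ has minimum $\widehat F^*$ over $X$. Let $\hat y$ consist of the same combinations of the stored maximizers. By convexity of the $J_i$,
$$
\min_{x\in X}\Big\{h(x)+\sum_i\big[\langle A_ix,\hat y_i\rangle-J_i(\hat y_i)\big]\Big\}\ge\widehat F^*\ge\ell_- .
$$
So the gap is at most $\epsilon$.

Each run solves $O\big(\lceil p/q\rceil(n+qn^{3/4})\tau^9\big)=O\big((n+pn^{3/4})\tau^9\big)$ subproblems. Multiplying by $M$ and adding the $p$ initial subproblems gives the stated bound. ∎

We add two remarks on Theorem 5. First, minimizing a single Lipschitz convex function on a box requires $\Omega(n\log(1/\epsilon))$ subgradient evaluations, even for randomized methods with bounded error [3]. This is the case of (1.1) in which only one block is nonzero. For $p\le n^{1/4}$ and constant $\delta$, Theorem 5 is therefore optimal up to a factor polylogarithmic in $n$ and $\log(V/\epsilon)$.

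Second, the gap of the output can be evaluated with $p$ further subproblems. Taking $\delta=1/2$ and repeating until the output is feasible with gap at most $\epsilon$ gives a method that is always correct and obeys the bound in expectation.

## 5 Linearly constrained problems and deterministic methods

For (1.2), Theorem 5 gives linear convergence with any number of blocks. It needs no rank assumption on the $A_i$ and no strong convexity.

**Corollary 6.** *Suppose that (1.2) has $n$ coupling constraints, optimal value $J^*$, and a Lagrange multiplier $x^*$. Let $R\ge\|x^*\|+1$ be given. Let $X$ be the Euclidean ball of radius $R$ about $0$, let $h(x)=-\langle b,x\rangle$, and let $V$ satisfy (2.1). Then, with probability at least $1-\delta$ and within the subproblem bound of Theorem 5, the method finds $\hat y\in\prod_iY_i$ with*
$$
\sum_iJ_i(\hat y_i)\le J^*+\epsilon,\qquad \Big\|\sum_iA_i^T\hat y_i-b\Big\|\le\epsilon .
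$$

*Proof.* Let $\hat J=\sum_iJ_i(\hat y_i)$, and let $r$ be the norm of the residual. Weak duality gives $F\ge-J^*$, so $\hat J-J^*+Rr\le\operatorname{gap}(\hat x,\hat y)\le\epsilon$. The multiplier gives $\hat J-J^*\ge-\|x^*\|r$. Both claims follow. ∎

Finally, we show that randomization is necessary for a bound like that of Theorem 5.

**Theorem 7.** *Let $n\ge4$. Consider a deterministic method that learns about the blocks only through dual subproblems and solves at most $N\le n\sqrt p/16$ of them. There is an instance of (1.1), with $X$ the unit ball of $\mathbb R^n$, $h=0$ and $V=2n$, on which its output satisfies $F(\hat x)-\min_XF\ge1/(2\sqrt n)$.*

*Proof.* Put $\theta=1/(2n^{3/2})$. We choose orthonormal vectors $v_1,v_2,\dots$ during the run and define the *links*
$$
\lambda_1(x)=\big(n^{-1/2}-\langle v_1,x\rangle-\theta\big)_+,\qquad
\lambda_{j+1}(x)=\big(\langle v_j-v_{j+1},x\rangle-\theta\big)_+ .
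$$
Each link is assigned to one block, and $f_i$ is the sum of the links of block $i$. This has the form (1.1) with $A_i=I$, $J_i=f_i^*$ and $Y_i=\operatorname{dom}f_i^*$. The oracle returns the subgradient of least norm, so its answer depends only on the values of $f_i$ near the query point.

Let $k=\lceil\sqrt p\rceil$. Start with any unit vector $v_1$, assign $\lambda_1$ to block $1$, and let $H$ be any set of $k$ blocks. Suppose that $v_1,\dots,v_j$ have been chosen and block $i$ is queried.

- If $i\in H$ and $|H|>1$, remove $i$ from $H$.
- If $H=\{i\}$, replace $H$ by a set of $k$ blocks with the fewest queries so far, counting the present query. Choose $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to all points queried so far at $i$ or at members of the new $H$. Assign $\lambda_{j+1}$ to $i$.

In every case, answer using the links now assigned to $i$.

Between queries, every point queried at a member of $H$ is orthogonal to the latest vector $v_j$. When $\lambda_{j+1}$ is assigned to $i$, all earlier queries to $i$ are therefore orthogonal to both $v_j$ and $v_{j+1}$. The new link vanishes near them, so the earlier answers remain correct.

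When the method outputs $\hat x$, assign one last link $\lambda_{j+1}$ to a member of $H$. Choose $v_{j+1}$ orthogonal to the earlier vectors, to that block's queries, and to $\hat x$.

These choices are possible. Each new link during the run takes at least $k$ queries, so $j\le1+n/16$. The $k$ least queried blocks have at most $kN/p\le n/8$ queries in total. Thus a new vector must be orthogonal to at most $2+n/16+n/4<n$ given vectors.

There are at most $n$ links, each bounded by $2$ on $X$, so $V=2n$ is valid. All links vanish at $n^{-1/2}\sum_lv_l\in X$. On the other hand, telescoping gives $F(\hat x)\ge n^{-1/2}-n\theta=1/(2\sqrt n)$. ∎

For example, with $p=\lceil n^{1/4}\rceil$ and accuracy $1/(4\sqrt n)$, deterministic methods need $\Omega(n^{9/8})$ subproblems on this class. The randomized method needs $\tilde O(n)$.

## 6 Concluding remarks

Randomization reduces the number of dual subproblems needed to solve (1.1) to high accuracy from $\tilde O(pn)$ to $\tilde O(n+pn^{3/4})$, with no condition number in the bound. Up to $n^{1/4}$ blocks can be handled with nearly the number of calls that one block requires. The method relies on adaptive non-uniform sampling, and on noise in the query points.

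The bound is shown to be nearly optimal only for $p\le n^{1/4}$. We do not claim that the exponent $3/4$ is best possible, and we have not determined the deterministic complexity between $n\sqrt p$ and $pn$. The constants are large, and the Steiner points are treated as exact. It would be useful to find a cheaper center with the properties in Proposition 1.
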